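# Upper and Lower Values as Functions of the Prior in Finite Zero-sum Stochastic Games with Imperfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite zero-sum stochastic games with asymmetric information are studied over a finite horizon, in behavioral strategies and without assuming perfect recall. Kartik and Nayyar attach four numbers to such a game: its lower and upper values and, between them, the values of two dynamic programs on the common information belief. These numbers are viewed here as functions of the prior on the initial state, and the quadruples that can occur are determined. Four functions occur if and only if they are ordered, Lipschitz and semialgebraic, and the value of some matrix game with entries linear in the prior lies between the first and the last. In particular, every ordered pair of Lipschitz semialgebraic functions is the output of the two dynamic programs for some game. The same question is answered for games in which the minimizer observes a given function of the initial state and never forgets it. The upper value of such a game need not be convex, even if the whole initial state is observed. It satisfies the convexity inequality for partitions into events that the minimizer can recognize, and every Lipschitz semialgebraic function with this property occurs. All constructions use two stages, real costs, and finite but possibly very large state and action sets.

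## 1 Introduction

Adversarial decisions about a dynamic system are often made by agents that do not keep a full record of the past. A controller may store only a summary of its data, and a defense may be carried out by several agents who act in turn without communicating. In the resulting zero-sum game, a player can forget its own actions. An equilibrium in behavioral strategies may then fail to exist [23], and what the two players can guarantee is described by distinct upper and lower values.

Kartik and Nayyar [12] study these values in a general model with common and private information. From a game $\mathscr G$ they construct an expanded game $\mathscr G_e$, in which the decision rules used at each time become public afterwards. They compute its lower and upper values by two dynamic programs and prove that

$$S^l(\mathscr G)\le S^l(\mathscr G_e)\le S^u(\mathscr G_e)\le S^u(\mathscr G).\tag{1}$$

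The value functions of these programs are continuous. They are convex and piecewise linear when the minimizer has complete information and the maximizer has perfect recall.

We ask for the converse: *which four functions of the prior can the four terms of (1) be?* The answer determines what the dynamic programs can reveal about the original game. It also determines which structural properties a numerical method may assume.

We show that the dynamic programs can produce any ordered pair of Lipschitz semialgebraic functions. The four functions together obey exactly one further constraint: the value of a one-stage game must fit between the outer two. We also solve the problem when the minimizer permanently knows the initial state, or a given function of it. If it knows the whole initial state, all that remains of convexity for the upper value $f$ is

$$f(\pi)\le\sum_{E\in\mathcal E}\pi(E)\,f\big(\pi(\cdot\mid E)\big)\quad\text{for every partition }\mathcal E\text{ of the initial states}.$$

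With two initial states, for example, any Lipschitz semialgebraic function lying on or below its chord is such an upper value.

### 1.1 Related Work

1. *Value functions under perfect recall:* The value is convex in the distribution of the minimizer's private information [3, 17]. For finite games with one fully informed player it is piecewise linear [18]. The value of a matrix game is piecewise rational in its entries [19]. Conversely, every continuous piecewise rational function of one real parameter is the value of a matrix game with polynomial entries [2]. These classical value functions enter our result as the functions that separate the lower value from the upper value.

2. *Imperfect recall and teams:* Irrational solutions and computational hardness are known in these settings [15, 22]. Polynomial problems have been encoded in games with imperfect recall [10, 20], and penalties for inconsistent answers are a standard device [24]. Our encoding of monomials belongs to this line of work. Such reductions need to preserve the answer to a threshold question. We need to preserve the exact value at all priors with a single finite penalty.

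3. *Universality theorems:* Semialgebraic sets have been realized through the equilibria of multiplayer games [8, 16, 21], and algebraic numbers as values of absorbing games [1]. Lipschitz functions have min-max representations by a continuum of affine functions [9], but these do not give finite games. Bolte, Le, Pauwels and Vaiter [6] realize semialgebraic functions as values of polynomial bilevel programs. There the lower-level problem imposes a hard constraint. In our games, constraints must be enforced through bounded costs.

The closest works are [12] and its extension to competing teams [13]. The latter proves that the last inequality in (1) is an equality when only the minimizer's prescriptions enter the belief update. To our knowledge, the set of possible value functions has not been determined, either in general or in that special case. Our proof combines two classical tools: the parametrization of a singular set by a compact manifold [4, 11], and exact penalization by a distance function [7].

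### 1.2 Contributions

1. We characterize the quadruples of functions that arise from (1), both for all finite games and for games in which the minimizer retains a given function of the initial state (Theorem 1). The necessary conditions follow from standard arguments. The main point is that they are sufficient.

2. We show that every game, whatever its finite horizon and information structure, has the same four functions as a two-stage game without observations.

3. We identify the possible outputs of the two dynamic programs, and the possible sets of priors at which they agree or an equilibrium exists (Theorem 2 and Corollary 1).

4. We determine what replaces convexity and piecewise linearity when the minimizer knows the initial state but may forget its actions (Theorem 3).

### 1.3 Notation

For a finite set $\Theta$, the simplex over $\Theta$ is $\Delta\Theta$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $\operatorname{dist}_\infty$ is distance in the supremum norm. For $\mu\in\mathbb R_+^\Theta$ and $E\subseteq\Theta$, the measure $\mu_E$ agrees with $\mu$ on $E$ and vanishes elsewhere.

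A function $f$ on $\Delta\Theta$ is always extended to $\mathbb R_+^\Theta$ by $f(\lambda\pi)=\lambda f(\pi)$ for $\lambda\ge0$. If $f$ is Lipschitz with constant $L_0$, the extension is Lipschitz with constant $2L_0+\max|f|$. From now on, Lipschitz constants refer to the extension.

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities with real coefficients. A function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, quantifying over real variables preserves this class [5, Section 2.2].

### 1.4 Organization

Section 2 describes the model, and Section 3 derives the necessary conditions. Section 4 constructs the two-stage games and gives the characterization. Section 5 specializes it to two information structures, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

We use the model of [12]. At each time $t=1,\dots,T$, the system has a state $X_t$, and player $i\in\{1,2\}$ takes an action $U_t^i\in\mathcal U^i_t$. Player 1 pays player 2 the real cost $c_t(X_t,U_t^1,U_t^2)$. States and observations are generated by fixed functions of states, actions and independent noises. All these variables take finitely many values, and their ranges may depend on $t$.

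The initial state takes values in a set $\Theta$. Its distribution $\pi\in\Delta\Theta$ is the *prior*. By a *game* we mean all the data other than $\pi$.

### 2.1 Information Structure

At time $t$, player $i$ knows the common information $C_t=(Z_1,\dots,Z_t)$ and its private information $P_t^i\in\mathcal P_t^i$. The increment $Z_{t+1}$ is a fixed function of both players' private information, actions and new observations. The variable $P_{t+1}^i$ is a fixed function of $P_t^i$, $U_t^i$ and player $i$'s new observation. This function need not be injective, so players may forget.

Write $\omega=(x,p^1,p^2)$ for a realization of $(X_t,P_t^1,P_t^2)$. The model determines two kinds of kernels, which do not depend on the prior or the strategies:

- $k_0(z,\omega\mid\theta)$, the law of $(Z_1,X_1,P_1^1,P_1^2)$ given $X_1=\theta$;
- $k_t(z,\omega'\mid\omega,u^1,u^2)$, the law of the next increment, state and private information.

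Fix a surjection $\sigma:\Theta\to S$. We call $\sigma(X_1)$ the *type* of player 1 and put $\Theta_s=\sigma^{-1}(s)$.

**Assumption 1.** *Player 1 always knows its type. That is, there are maps $\sigma_t:\mathcal P_t^1\to S$ such that $\sigma_1(P_1^1)=\sigma(X_1)$ with probability one under $k_0$, and $\sigma_{t+1}(P_{t+1}^1)=\sigma_t(P_t^1)$ with probability one under each $k_t$.*

A game satisfying Assumption 1 is a *$\sigma$-game*. Two choices of $\sigma$ are of particular interest.

1. *Constant $\sigma$:* The assumption is vacuous, and every game is a $\sigma$-game.
2. *Identity $\sigma$:* Player 1 knows the initial state throughout. It need not know later states or its own past actions.

### 2.2 Strategies and Values

A behavioral strategy $g^i$ assigns a distribution on $\mathcal U_t^i$ to each time $t$ and each realization of $(C_t,P_t^i)$. Randomizations are independent across times and players. The expected total cost $J(\pi;g^1,g^2)$ is linear in $\pi$ and polynomial in the strategies. The lower and upper values are

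$$v_1(\pi)=\max_{g^2}\min_{g^1}J(\pi;g^1,g^2),\qquad v_4(\pi)=\min_{g^1}\max_{g^2}J(\pi;g^1,g^2).$$

A Nash equilibrium exists at $\pi$ exactly when $v_1(\pi)=v_4(\pi)$.

A *prescription* is a map $\gamma^i:\mathcal P_t^i\to\Delta\mathcal U_t^i$. In the expanded game $\mathscr G_e$, each player selects its prescription as a function of $C_t$ and all earlier prescriptions. Let $v_2(\pi)$ and $v_3(\pi)$ be the lower and upper values of $\mathscr G_e$.

We recall the dynamic programs in homogeneous form. For a nonnegative measure $\nu$ on the triples $\omega$ and a pair $\gamma=(\gamma^1,\gamma^2)$, let

$$\tilde c_t(\nu,\gamma)=\sum_{\omega,u^1,u^2}\nu(\omega)\gamma^1(p^1;u^1)\gamma^2(p^2;u^2)\,c_t(x,u^1,u^2),$$

$$Q_t(\nu,\gamma,z)=\sum_{\omega,u^1,u^2}\nu(\omega)\gamma^1(p^1;u^1)\gamma^2(p^2;u^2)\,k_t(z,\cdot\mid\omega,u^1,u^2).$$

Also let $Q_0(\pi,z)=\sum_\theta\pi(\theta)k_0(z,\cdot\mid\theta)$. Starting from $V^u_{T+1}=V^l_{T+1}=0$, define

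$$V_t^u(\nu)=\min_{\gamma^1}\max_{\gamma^2}\Big[\tilde c_t(\nu,\gamma)+\sum_zV_{t+1}^u\big(Q_t(\nu,\gamma,z)\big)\Big],\tag{2}$$

$$V_t^l(\nu)=\max_{\gamma^2}\min_{\gamma^1}\Big[\tilde c_t(\nu,\gamma)+\sum_zV_{t+1}^l\big(Q_t(\nu,\gamma,z)\big)\Big].\tag{3}$$

**Proposition 1** ([12, Theorems 1 and 2]). *For every game and every prior,*

$$v_2(\pi)=\sum_zV_1^l\big(Q_0(\pi,z)\big),\qquad v_3(\pi)=\sum_zV_1^u\big(Q_0(\pi,z)\big),$$

*and $v_1(\pi)\le v_2(\pi)\le v_3(\pi)\le v_4(\pi)$.*

**Definition 1.** The *value profile* of a game is the quadruple $(v_1,v_2,v_3,v_4)$ of functions on $\Delta\Theta$.

Our goal is to describe the value profiles of $\sigma$-games for given $\Theta$ and $\sigma$.

## 3 Properties of the Value Profile

The first restriction concerns regularity.

**Lemma 1.** *In every game, the functions $V_t^l$, $V_t^u$ and $v_1,\dots,v_4$ are Lipschitz and semialgebraic.*

*Proof.* See Appendix A. ∎

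The second restriction holds because different types of player 1 can follow unrelated strategies.

**Definition 2.** A *type partition* is a partition $\mathcal E$ of $\Theta$ whose blocks are unions of sets $\Theta_s$. A function $f$ is *partition-convex* if

$$f(\pi)\le\sum_{E\in\mathcal E}f(\pi_E)$$

for every prior $\pi$ and every type partition $\mathcal E$. It is *type-convex* if, for every $\mu\in\mathbb R_+^\Theta$, the map $\lambda\mapsto f\big(\sum_s\lambda_s\mu_{\Theta_s}\big)$ is convex on $\mathbb R_+^S$.

Type-convexity is the notion of Mertens and Zamir [17], and it implies partition-convexity. Type-convexity says that Jensen's inequality holds for the posteriors induced by any noisy signal about the type. Partition-convexity requires this only for deterministic signals.

**Lemma 2.** *In every $\sigma$-game, $v_1$ is type-convex and $v_2,v_3,v_4$ are partition-convex.*

*Proof.* See Appendix B. ∎

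The third restriction links the two outer functions.

**Definition 3.** A *one-stage value* is a function of the form

$$m(\pi)=\min_{p:S\to\Delta\mathcal I}\ \max_{q\in\Delta\mathcal J}\ \sum_\theta\pi(\theta)\,p_{\sigma(\theta)}^{\top}M_\theta q=\max_{q\in\Delta\mathcal J}\sum_s\min_{i\in\mathcal I}\sum_{\theta\in\Theta_s}\pi(\theta)(M_\theta q)_i,\tag{4}$$

where $\mathcal I,\mathcal J$ are finite sets and $M_\theta\in\mathbb R^{\mathcal I\times\mathcal J}$. The two expressions agree by the minimax theorem.

**Lemma 3.** *For every $\sigma$-game there is a one-stage value $m$ with $v_1\le m\le v_4$.*

*Proof.* See Appendix C. ∎

## 4 Two-stage Games with Forgotten Actions

We now show that there are no other restrictions. The following games suffice.

**Definition 4.** An *elementary game* has two stages. Player $i$ chooses $a^i\in\mathcal A^i$ at the first stage and $b^i\in\mathcal B^i$ at the second. At both stages, player 1 knows only its type and player 2 knows nothing. The cost is $c(\theta,a^1,a^2,b^1,b^2)$.

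This is a $\sigma$-game with $X_2=(X_1,U_1^1,U_1^2)$, $P_1^1=P_2^1=\sigma(X_1)$, $C_t=P_t^2=\varnothing$ and $c_1=0$. Player 1 uses maps $\alpha^1:S\to\Delta\mathcal A^1$ and $\beta^1:S\to\Delta\mathcal B^1$. Player 2 uses $\alpha^2\in\Delta\mathcal A^2$ and $\beta^2\in\Delta\mathcal B^2$. These are also the prescriptions. Put

$$W(\alpha^1,\alpha^2)=\min_{\beta^1}\max_{\beta^2}J=\max_{\beta^2}\min_{\beta^1}J.$$

The value profile is then

$$v_1=\max_{\alpha^2,\beta^2}\min_{\alpha^1,\beta^1}J,\quad v_2=\max_{\alpha^2}\min_{\alpha^1}W,\quad v_3=\min_{\alpha^1}\max_{\alpha^2}W,\quad v_4=\min_{\alpha^1,\beta^1}\max_{\alpha^2,\beta^2}J.\tag{5}$$

In particular, $v_2=v_3=v_4$ if $|\mathcal A^2|=1$, and $v_1=v_2=v_3$ if $|\mathcal A^1|=1$.

### 4.1 Operations on Value Profiles

The next two lemmas allow us to prescribe the four functions one at a time.

**Lemma 4.** *The set of value profiles of elementary games is closed under addition, multiplication by nonnegative constants, and componentwise maximum.*

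*Proof.* See Appendix D. ∎

**Lemma 5.** *For each $k\in\{1,2,3\}$ there is an elementary game $\mathscr N_k$ such that, at every prior, $v_j\le-1$ for $j\le k$ and $v_j=0$ for $j>k$.*

*Proof.* See Appendix E. ∎

### 4.2 Selecting a Point of a Semialgebraic Set

A player who forgets its first action draws its two actions independently, given its type. We use this independence to confine the player to a prescribed set. The opponent will choose a test, and the expected score of that test will be charged as a penalty.

**Lemma 6.** *Let $Y\subset\mathbb R^d$ be nonempty, compact and semialgebraic. There are finite sets $\mathcal A,\mathcal B$, a map $\psi:\mathcal B\to\mathbb R^d$, and a finite nonempty family $\mathcal T$ of functions $\tau:\mathcal A\times\mathcal B\to\mathbb R$ with the following properties. For $\alpha\in\Delta\mathcal A$ and $\beta\in\Delta\mathcal B$, put*

$$\bar y(\beta)=\mathbb E_\beta[\psi],\qquad D(\alpha,\beta)=\max_{\tau\in\mathcal T}\mathbb E_{\alpha\otimes\beta}[\tau].$$

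1. *For all $\alpha,\beta$, we have $\operatorname{dist}_\infty(\bar y(\beta),Y)\le D(\alpha,\beta)$.*
2. *For every $y\in Y$, there are $\alpha,\beta$ with $\bar y(\beta)=y$ and $D(\alpha,\beta)=0$.*

*Proof.* See Appendices F and G. ∎

**Remark 1.** The bound in part 1 must be linear, since a player may gain an amount proportional to its distance from $Y$. Testing equations of $Y$ does not give such a bound in general. The point $(-\epsilon,0)$ is at distance $\epsilon$ from the cusp $y_2^2=y_1^3$, yet every polynomial vanishing on the cusp is $O(\epsilon^3)$ there. We therefore lift $Y$ to a smooth algebraic set and test the equations of that set.

### 4.3 The Characterization

To realize $f$ as an upper value, we ask player 1 to report the prior, and we charge it $f$ of the report. Each type makes its own report, and expected costs must be linear in the true prior. The following lemma provides a penalty that works under these constraints. Its proof shows that reports with a small penalty are close, on average, to the conditional distributions given some type partition.

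**Lemma 7.** *Let $f$ be partition-convex and $L$-Lipschitz, and let $n=|\Theta|$. For $r\in(\Delta\Theta)^S$, write $r_\theta=r_{\sigma(\theta)}$ and define*

$$\Phi(\pi,r)=\sum_{\theta,\eta\in\Theta}\big\|\pi(\theta)\,r_\theta(\eta)\,r_\theta-\pi(\eta)\,r_\eta(\theta)\,r_\eta\big\|.$$

*Then, for every $\pi\in\Delta\Theta$,*

$$f(\pi)=\min_{r\in(\Delta\Theta)^S}\Big[\sum_\theta\pi(\theta)f(r_\theta)+13n^2L\,\Phi(\pi,r)\Big].\tag{6}$$

*Proof.* See Appendix H. ∎

**Lemma 8.** *If $f$ is Lipschitz, semialgebraic and partition-convex, there is an elementary game $\mathscr U(f)$ with $|\mathcal A^2|=1$ and $v_2=v_3=v_4=f$.*

*Proof.* See Appendix I. ∎

To realize a lower value, we must also keep the upper value under control. This is where the one-stage value is used.

**Lemma 9.** *Let $f$ be Lipschitz, semialgebraic and type-convex, and let $m\ge f$ be a one-stage value. There is an elementary game $\mathscr L(f,m)$ with $v_1=v_2=v_3=f$ and $v_4\le m$.*

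*Proof.* See Appendix J. ∎

We can now state the main result.

**Theorem 1.** *For functions $f_1,f_2,f_3,f_4:\Delta\Theta\to\mathbb R$, the following are equivalent.*

1. *They form the value profile of a $\sigma$-game with some finite horizon.*
2. *They form the value profile of an elementary game.*
3. *They satisfy all of the following conditions:*
   - *(a) they are Lipschitz and semialgebraic, and $f_1\le f_2\le f_3\le f_4$;*
   - *(b) $f_1$ is type-convex, and $f_2,f_3,f_4$ are partition-convex;*
   - *(c) some one-stage value $m$ satisfies $f_1\le m\le f_4$.*

*Proof.* Statement 2 implies statement 1. Statement 1 implies statement 3 by Proposition 1 and Lemmas 1–3.

Assume statement 3, and let $K=\max_{\Delta\Theta}(f_4-f_1)$. Using the operations of Lemma 4, form the games

$$\mathscr H_0=\mathscr L(f_1,m),\qquad\mathscr H_k=\mathscr U(f_{k+1})+K\mathscr N_k\quad(k=1,2,3).$$

In $\mathscr H_0$ we have $v_1=v_2=v_3=f_1$ and $v_4\le f_4$. In $\mathscr H_k$ with $k\ge1$, we have $v_j=f_{k+1}$ for $j>k$, and $v_j\le f_{k+1}-K\le f_1$ for $j\le k$. Thus $v_j\le f_j$ in all four games, with equality in $\mathscr H_{j-1}$. The componentwise maximum of the four profiles is $(f_1,f_2,f_3,f_4)$, and Lemma 4 gives statement 2. ∎

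**Remark 2.** In $\mathscr U(f)$, player 2 makes only one decision and player 1 forgets only one action. The belief at the second stage is controlled by player 1 alone, as in the special case of [13]. Thus every possible upper value already occurs in a game for which the min-max dynamic program is exact. The horizon two in Theorem 1 cannot be reduced, because all four functions coincide when $T=1$.

## 5 Unrestricted Games and Games with a Known Initial State on One Side

We now apply Theorem 1 to the two choices of $\sigma$ listed in Section 2.1.

### 5.1 Unrestricted Games

Let $\operatorname{val}$ denote the value of a matrix game in which the row player minimizes.

**Theorem 2.** *A quadruple $(f_1,f_2,f_3,f_4)$ is the value profile of a game if and only if its members are Lipschitz and semialgebraic, $f_1\le f_2\le f_3\le f_4$, and there are matrices $M_\theta$ such that*

$$f_1(\pi)\le\operatorname{val}\Big(\sum_\theta\pi(\theta)M_\theta\Big)\le f_4(\pi)\qquad\text{for all }\pi\in\Delta\Theta.\tag{7}$$

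*Such matrices always exist if $f_1<f_4$ on all of $\Delta\Theta$. The game can be taken to have two stages and no observations. In particular, every ordered pair of Lipschitz semialgebraic functions is the pair $(V_1^l,V_1^u)$ of such a game.*

*Proof.* Take $\sigma$ constant in Theorem 1. Condition (b) is vacuous, and condition (c) becomes (7).

Every finite expression $\min_i\max_j\langle\ell_{ij},\pi\rangle$ is a one-stage value: let player 1 choose $i$ and let player 2 choose a map $i\mapsto j$. These expressions form a lattice containing all affine functions on $\Delta\Theta$. By the lattice form of the Stone–Weierstrass theorem, they are uniformly dense among continuous functions. If $f_1<f_4$, a sufficiently close approximation of $(f_1+f_4)/2$ satisfies (7).

For the last assertion, given $f\le g$, realize the profile $(f-1,f,g,g)$. Without observations, the initial belief is the prior, so $V_1^l=v_2$ and $V_1^u=v_3$. ∎

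Agreement of the two dynamic programs is necessary for an equilibrium to exist. The next result shows how far it is from being sufficient.

**Corollary 1.** *Let $E,F\subseteq\Delta\Theta$. There is a game with a Nash equilibrium exactly at the priors in $E$, and with $v_2=v_3$ exactly at the priors in $F$, if and only if $E$ and $F$ are closed semialgebraic sets with $E\subseteq F$.*

*Proof.* Necessity follows from Proposition 1 and Lemma 1. For sufficiency, apply Theorem 2 with $M_\theta=0$, $f_1=f_2=0$, $f_3=\min\{1,\operatorname{dist}_\infty(\cdot,F)\}$ and $f_4=\min\{1,\operatorname{dist}_\infty(\cdot,E)\}$. Here the distance to the empty set is $+\infty$. ∎

On the other hand, (7) allows the dynamic programs to certify nonexistence even when they agree.

**Example 1.** Let $\Theta=\{0,1\}$ and $p=\pi(1)$. By Lemma 8, some game has $v_2=v_3=v_4=\sqrt{1+p}$. However, *every* game with $v_3=\sqrt{1+p}$ has an equilibrium for at most finitely many $p$.

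Indeed, at such a prior, $\sqrt{1+p}$ equals the matrix game value in (7). By the Shapley–Snow theorem [19], that value is given at each $p$ by one of finitely many rational functions. Since $1+p$ is not the square of a rational function, each of them equals $\sqrt{1+p}$ at only finitely many points.

### 5.2 Games in which Player 1 Knows the Initial State

In [12, Section 5], player 1 observes the whole history and player 2 has perfect recall. The four functions then coincide and are convex and piecewise linear. If player 1 is only guaranteed to know the initial state, the following holds instead.

**Theorem 3.** *Let $\sigma$ be the identity. A quadruple $f_1\le f_2\le f_3\le f_4$ is the value profile of a $\sigma$-game if and only if:*

1. *all four functions are Lipschitz and semialgebraic;*
2. *$f_1$ is convex;*
3. *$f_j(\pi)\le\sum_{E\in\mathcal E}f_j(\pi_E)$ for $j=2,3,4$, every prior $\pi$, and every partition $\mathcal E$ of $\Theta$;*
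4. *some convex piecewise linear function lies between $f_1$ and $f_4$.*

*The possible lower values are exactly the convex Lipschitz semialgebraic functions. The possible upper values are exactly the Lipschitz semialgebraic functions satisfying the inequalities in condition 3.*

*Proof.* When $\sigma$ is the identity, type-convexity is ordinary convexity and every partition is a type partition.

Let $\bar M$ bound the absolute values of the entries in (4). Then $m(\pi)$ is the maximum of $\langle\pi,h\rangle$ over the polytope

$$\{(q,h):q\in\Delta\mathcal J,\ -\bar M\le h_\theta\le(M_\theta q)_i\text{ for all }\theta,i\}.$$

This polytope does not depend on $\pi$, so $m$ is convex and piecewise linear. Conversely, a maximum of finitely many linear functions has the form (4) with one row. Theorem 1 now gives the characterization. The last two assertions follow from Lemma 9, with $m$ a large constant, and from Lemma 8. ∎

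With two initial states, condition 3 reads $f_j(p)\le(1-p)f_j(0)+pf_j(1)$. The loss of convexity is visible in a very small game.

**Example 2.** Let $\Theta=\{0,1\}$. Player 1 knows the state and chooses signs $x,x'$ at the two stages. Player 2 chooses a sign $y'$ at the second stage. The cost is $-xx'+y'(x+x')$.

If type $s$ uses means $x_s,x_s'$, replacing both by their average does not increase the cost. Hence

$$v_4(p)=\min_{x_0,x_1\in[-1,1]}\big[-(1-p)x_0^2-px_1^2+2|(1-p)x_0+px_1|\big].$$

Let $p\le1/2$ and $\hat x_0=-px_1/(1-p)\in[-1,1]$. Since $x_0^2-\hat x_0^2\le2|x_0-\hat x_0|$, it is optimal to take $x_0=\hat x_0$, and then $|x_1|=1$. Therefore $v_4(p)=-p/(1-p)$, which is strictly concave on $[0,1/2]$. Here the state does not affect the cost. Player 1 uses it to correlate its two actions secretly.

## 6 Conclusion

We determined which functions of the prior can be the lower and upper values of a finite-horizon game and of its expanded game. For unrestricted games, the only constraints are Lipschitz continuity, semialgebraicity, the order (1), and separation by a matrix game value. When the minimizer has a permanent type, the lower value is type-convex, the other three functions are partition-convex, and the separating game has the same types. Two stages suffice in every case.

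Two questions remain. We have not bounded the size of the two-stage games, so the reduction of the horizon is not an efficient algorithm. We have also not characterized the subclass of games in which both players are required to retain prescribed types.

## Appendix A: Proof of Lemma 1

Let $\bar c$ bound the absolute values of the stage costs. For all strategies, $J(\cdot\,;g^1,g^2)$ is $T\bar c$-Lipschitz. Hence so are $v_1$ and $v_4$.

For all prescriptions,

$$|\tilde c_t(\nu,\gamma)-\tilde c_t(\nu',\gamma)|\le\bar c\,\|\nu-\nu'\|,\qquad\sum_z\|Q_t(\nu,\gamma,z)-Q_t(\nu',\gamma,z)\|\le\|\nu-\nu'\|.$$

Backward induction shows that $V_t^u$ and $V_t^l$ are $(T-t+1)\bar c$-Lipschitz. Since $Q_0$ is linear in $\pi$, the functions $v_2$ and $v_3$ are Lipschitz.

All these functions are obtained from polynomials by finitely many sums, compositions, and extrema over polytopes. They are therefore semialgebraic. ∎

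## Appendix B: Proof of Lemma 2

Let $\mathcal E$ be a type partition, and let $g^{1,E}$ be a strategy of player 1 for each $E\in\mathcal E$. Their *splice* $g^1$ follows $g^{1,E}$ whenever $\Theta_{\sigma_t(P_t^1)}\subseteq E$. By Assumption 1,

$$J(\mu;g^1,g^2)=\sum_EJ(\mu_E;g^{1,E},g^2)\qquad\text{for all }\mu,g^2.\tag{8}$$

Choosing $g^{1,E}$ to attain $v_4(\pi_E)$ gives $v_4(\pi)\le\sum_Ev_4(\pi_E)$.

Applying (8) to the partition into single types gives

$$v_1\Big(\sum_s\lambda_s\mu_{\Theta_s}\Big)=\max_{g^2}\sum_s\lambda_s\min_{g^1}J(\mu_{\Theta_s};g^1,g^2).$$

This is convex in $\lambda$.

Now let $V_t$ denote either $V_t^u$ or $V_t^l$, and let $w_t(\nu,\gamma)$ be the corresponding bracket in (2) or (3). We claim that

$$V_t\Big(\sum_E\nu^E\Big)\le\sum_EV_t(\nu^E)\tag{9}$$

whenever each $\nu^E$ is supported on triples with $\Theta_{\sigma_t(p^1)}\subseteq E$.

The claim holds at time $T+1$. Suppose that it holds at time $t+1$. The map $Q_t$ is linear in $\nu$ and preserves the support condition, so

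$$w_t\Big(\sum_E\nu^E,\gamma\Big)\le\sum_Ew_t(\nu^E,\gamma).$$

The terms on the right depend on restrictions of $\gamma^1$ to disjoint subsets of $\mathcal P_t^1$. For $V_t^u$, choose each restriction to attain $V_t^u(\nu^E)$. For $V_t^l$, fix $\gamma^2$ and choose each restriction to minimize its own term. In both cases the right side is at most $\sum_EV_t(\nu^E)$, whatever $\gamma^2$ is. This proves (9).

Apply (9) at time 1 with $\nu^E=Q_0(\pi_E,z)$, and sum over $z$. This shows that $v_2$ and $v_3$ are partition-convex. ∎

## Appendix C: Proof of Lemma 3

Let $\mathcal I$ and $\mathcal J$ be the finite sets of pure strategies of the two players. Let $M_\theta(i,j)$ be the expected cost of $(i,j)$ given $X_1=\theta$, and define $m$ by (4).

A behavioral strategy induces a distribution on pure strategies, obtained by drawing an action independently for each time and each realization of the player's information. A play uses each of these draws at most once. Thus the induced distribution gives the same expected costs as the behavioral strategy.

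Let $g^1$ attain $v_4(\pi)$, and let every $p_s$ be the distribution induced by $g^1$. Against each column the cost is at most $v_4(\pi)$. Hence $m(\pi)\le v_4(\pi)$.

Let $g^2$ attain $v_1(\pi)$, and let $q$ be its induced distribution. By (8), any choice of one row for each type has the same cost against $q$ as a single spliced strategy has against $g^2$. That cost is at least $v_1(\pi)$. Hence $m(\pi)\ge v_1(\pi)$. ∎

## Appendix D: Proof of Lemma 4

Multiplying the cost by a nonnegative constant multiplies the profile by that constant. Now consider two elementary games with expected costs $J'$ and $J''$.

*Sum.* Take products of corresponding action sets and add the costs. The expected cost is $J'+J''$, evaluated at the respective marginals of the prescriptions. Every pair of marginals is attainable. Each optimization in (5) therefore separates, and the profiles add.

*Maximum.* Take products for $\mathcal A^1,\mathcal A^2,\mathcal B^1$, and the disjoint union for $\mathcal B^2$. Charge the cost of the game to which $b^2$ belongs. A prescription $\beta^2$ consists of a weight $\lambda\in[0,1]$ and a distribution in each game. The expected cost is $\lambda J'+(1-\lambda)J''$.

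For $v_1$, the inner minimization separates. Maximizing afterwards gives $\max\{v_1',v_1''\}$.

For the other three values, first maximize over $\beta^2$. This gives the larger of $\max J'$ and $\max J''$, which depend on separate variables. Both the minimum and the maximum of an expression $\max\{F'(x'),F''(x'')\}$ over a product set are found by optimizing $F'$ and $F''$ separately. Hence $W=\max\{W',W''\}$, and $v_j=\max\{v_j',v_j''\}$ for $j=2,3,4$. ∎

## Appendix E: Proof of Lemma 5

First suppose that there is only one type. Player 1 chooses a sign $x$ and then a sign $x'$. Player 2 chooses a sign $y$ and then a pair of signs $(y',y'')$. The costs are

$$\begin{aligned}\mathscr N_1:&\quad-xx'+y'(x+x'),\\ \mathscr N_2:&\quad(x-y)(x'-y')+2y''(x-x')-1,\\ \mathscr N_3:&\quad yy'+x'(y+y')-1.\end{aligned}$$

No monomial contains two signs from the same move. The expected cost is therefore the same polynomial evaluated at the means, which range freely over $[-1,1]$. We use the same letters for the means.

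In all three games, $x=x'=0$ guarantees a nonpositive cost, so $v_4\le0$. By Proposition 1, it remains to prove that $v_k\le-1$ and $v_{k+1}\ge0$ in $\mathscr N_k$.

*Game $\mathscr N_1$.* Against any $y'$, one of the choices $x=x'=\pm1$ costs at most $-1$. Thus $v_1\le-1$. Since $y$ plays no role, $v_2=\min_{x,x'}(|x+x'|-xx')$. This is nonnegative, because $xx'>0$ implies $|x+x'|\ge|x|\ge xx'$.

*Game $\mathscr N_2$.* Given $y$, the choice $x=x'=y$ costs $-1$. Thus $v_2\le-1$. Given $x$, player 2 can choose $y=\pm1$ with $|x-y|\ge1$. For any $x'$, the reply $y'=y$, $y''=\operatorname{sign}(x-x')$ then yields

$$(x-y)^2+(x-y)(x'-x)+2|x-x'|-1\ge0.$$

Thus $v_3\ge0$.

*Game $\mathscr N_3$.* Since $x$ plays no role, $v_3=\max_{y,y'}(yy'-|y+y'|)-1\le-1$. Against any $x'$, one of the choices $y=y'=\pm1$ yields at least $0$. Thus $v_4\ge0$.

For general $\sigma$, let player 2 supply one action for each type at each stage. In state $\theta$, compute the cost from the components indexed by $\sigma(\theta)$. The expected cost is a sum of copies of the one-type cost, in separate variables and with weights $\pi(\Theta_s)$. All four values are therefore unchanged. ∎

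## Appendix F: Some Results from Real Algebraic Geometry

Call an algebraic set $H\subset\mathbb R^N$ *smooth* if it has the following property. For each $x\in H$, there are polynomials $h_1,\dots,h_c$ that vanish on $H$, have linearly independent gradients at $x$, and have $H$ as their common zero set near $x$. The number $c$ may depend on $x$. Nonsingular algebraic sets are smooth in this sense [5, Section 3.3].

We use two known theorems.

**Finiteness theorem** [5, Theorem 2.7.2]. *Every closed semialgebraic set is a finite union of sets of the form $\{p_1\ge0,\dots,p_l\ge0\}$, where the $p_i$ are polynomials.*

**Resolution of singularities** [11; see also 14]. *Let $H\subset\mathbb R^N$ be a nonempty compact irreducible algebraic set. There is a compact nonsingular algebraic set $\tilde H\subset\mathbb R^N\times\mathbb R^{N'}$ whose projection to $\mathbb R^N$ is contained in $H$ and contains all nonsingular points of $H$.*

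The second statement follows by taking real points of a projective resolution that is an isomorphism over the nonsingular locus. These points lie in the product of $H$ with a real projective space, and real projective space is biregularly isomorphic to a compact affine algebraic set [5, Theorem 3.4.4].

**Lemma 10.** *Let $Y\subset\mathbb R^d$ be nonempty, compact and semialgebraic. There are $N\ge d$, $R\ge1$, a compact set $H\subset[-R,R]^N$ whose projection to the first $d$ coordinates is $Y$, and a finite nonempty family $\mathcal F$ of polynomials vanishing on $H$, such that*

$$\operatorname{dist}_\infty(x,H)\le\max_{h\in\mathcal F}|h(x)|\qquad\text{for all }x\in[-R,R]^N.\tag{10}$$

*Proof.* *Step 1: an algebraic lift.* Write $Y=\bigcup_j\{p_{j1}\ge0,\dots,p_{jl}\ge0\}$, repeating inequalities so that $l$ does not depend on $j$. The set

$$H_0=\bigcup_j\{(y,u)\in\mathbb R^d\times\mathbb R^l:p_{ji}(y)=u_i^2\text{ for all }i\}$$

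is compact and algebraic, and it projects onto $Y$.

*Step 2: a smooth lift.* Every compact algebraic set is a finite union of projections of compact smooth algebraic sets. To see this, resolve each irreducible component and apply induction on the dimension to its singular locus. That locus is compact, algebraic and of smaller dimension.

Let $H_1,\dots,H_k$ be the sets so obtained for $H_0$. After appending zero coordinates, they lie in a common space and remain smooth. Add one further coordinate $t$, and put

$$H=\bigcup_{j=1}^kH_j\times\{j\}.$$

This set is compact and algebraic, and it projects onto $Y$.

It is also smooth. Let $\chi_j(t)=\prod_{i\ne j}(t-i)$, and let $h_1,\dots,h_c$ be local equations at a point of $H_j$ as in the definition. Then $\chi_jh_1,\dots,\chi_jh_c,(t-j)\chi_j$ have the required properties at the corresponding point of $H$. Choose $R\ge1$ with $H\subset[-R,R]^N$.

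*Step 3: the linear bound.* Fix $x_0\in H$, and let $h=(h_1,\dots,h_c)$ be local equations there. By the inverse function theorem, $h$ extends to a coordinate system $(h,h')$ on an open neighborhood of $x_0$. Shrink this neighborhood so that its image is a box and the inverse map is Lipschitz.

For $x$ in the neighborhood, the point with coordinates $(0,h'(x))$ belongs to $H$. Hence $\operatorname{dist}_\infty(x,H)\le C\max_i|h_i(x)|$ for a constant $C$. Cover $H$ by finitely many such neighborhoods, and put all the corresponding polynomials $Ch_i$ in $\mathcal F$.

Finally, let $h_0$ be a polynomial whose zero set is exactly $H$, such as a sum of squares of defining equations. On the compact part of $[-R,R]^N$ outside the chosen neighborhoods, $|h_0|$ is bounded away from zero. Scale $h_0$ so that $|h_0|\ge2R$ there, and add it to $\mathcal F$. Then (10) holds on the whole box. ∎

## Appendix G: Proof of Lemma 6

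Take $H,R,\mathcal F$ from Lemma 10. Let $\delta\ge1$ bound the degrees of the polynomials in $\mathcal F$. Write each of them as $h(x)=\sum_eh_ex^e$, where $e$ ranges over exponent vectors with $|e|\le\delta$. Let $1_k$ be the $k$th unit vector. Define

$$\mathcal A=\big\{(a_e)_{|e|\le\delta}:a_0=1,\ a_e=\pm R^{|e|}\text{ for }e\ne0\big\},\qquad\mathcal B=\{-R,R\}^N.$$

Let $\psi(b)$ consist of the first $d$ coordinates of $b$. Let $\mathcal T_0$ consist of the following functions and their negatives:

$$a_{e+1_k}-a_eb_k\quad(|e|<\delta,\ 1\le k\le N),\qquad\sum_eh_ea_e\quad(h\in\mathcal F).$$

Suppose that $\alpha$ and $\beta$ have means $u$ and $x$. By independence, the displayed functions have expectations $u_{e+1_k}-u_ex_k$ and $\sum_eh_eu_e$. Let $D_0$ be the largest absolute value of these expectations. We have $u_0=1$ and

$$|u_{e+1_k}-x^{e+1_k}|\le D_0+R\,|u_e-x^e|.$$

Induction on $|e|$ gives $|u_e-x^e|\le|e|R^{|e|}D_0$. Therefore $|h(x)|\le KD_0$ for every $h\in\mathcal F$, where

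$$K=1+\delta R^\delta\max_{h\in\mathcal F}\sum_e|h_e|.$$

Set $\mathcal T=\{K\tau:\tau\in\mathcal T_0\}$, so that $D(\alpha,\beta)=KD_0$. By (10), $\operatorname{dist}_\infty(x,H)\le D(\alpha,\beta)$. Projecting to the first $d$ coordinates proves part 1.

For part 2, lift $y$ to a point $x\in H$. Then $x$ lies in the convex hull of $\mathcal B$, and $(x^e)_e$ lies in the convex hull of $\mathcal A$. Choose $\beta$ and $\alpha$ with these means. Every test has expectation zero, and $\bar y(\beta)=y$. ∎

## Appendix H: Proof of Lemma 7

If $r_s=\pi$ for all $s$, then $\Phi(\pi,r)=0$ and the bracket in (6) equals $f(\pi)$. It remains to show that the bracket is never smaller.

Fix $r$, and write $\Phi=\Phi(\pi,r)$ and $F(\theta,\eta)=\pi(\theta)r_\theta(\eta)$. Summing the coordinates of each vector in the definition of $\Phi$ gives

$$\sum_{\theta,\eta}|F(\theta,\eta)-F(\eta,\theta)|\le\Phi.\tag{11}$$

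Moreover,

$$F(\theta,\eta)(r_\theta-r_\eta)=\big[F(\theta,\eta)r_\theta-F(\eta,\theta)r_\eta\big]+\big[F(\eta,\theta)-F(\theta,\eta)\big]r_\eta.$$

Together with (11), this gives

$$\sum_{\theta,\eta}F(\theta,\eta)\,\|r_\theta-r_\eta\|\le2\Phi.\tag{12}$$

*Step 1: the partition.* Join $\theta$ and $\eta$ when $\|r_\theta-r_\eta\|\le n^{-2}$. Let $\mathcal E$ be the set of connected components of this graph. States of the same type have the same report, so $\mathcal E$ is a type partition. By (12),

$$\sum_{\theta,\eta\text{ in different blocks}}F(\theta,\eta)\le2n^2\Phi.\tag{13}$$

*Step 2: reports within a block nearly agree.* Two reports in a block $E$ are at distance at most $1/n$. Since they are probability vectors, corresponding coordinates differ by at most $1/(2n)$.

Choose one report in the block, and a state $\eta_E$ to which it gives probability at least $1/n$. Then $r_\theta(\eta_E)\ge1/(2n)$ for all $\theta\in E$, so $\pi(\theta)\le2nF(\theta,\eta_E)$. Put $\rho_E=r_{\eta_E}$. By (12),

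$$\sum_E\sum_{\theta\in E}\pi(\theta)\,\|r_\theta-\rho_E\|\le4n\Phi.\tag{14}$$

*Step 3: the common report is nearly the conditional prior.* Define measures $\nu^E$ and $\tilde\nu^E$ by

$$\nu^E(\eta)=\sum_{\theta\in E}F(\theta,\eta),\qquad\tilde\nu^E(\eta)=\sum_{\theta\in E}F(\eta,\theta).$$

Since $\nu^E=\sum_{\theta\in E}\pi(\theta)r_\theta$, inequality (14) gives $\sum_E\|\nu^E-\pi(E)\rho_E\|\le4n\Phi$. Inequality (11) gives $\sum_E\|\nu^E-\tilde\nu^E\|\le\Phi$.

For each $\eta$ we have $\sum_E\tilde\nu^E(\eta)=\pi(\eta)$, and hence

$$\sum_E|\tilde\nu^E(\eta)-\pi_E(\eta)|=2\sum_{E\not\ni\eta}\tilde\nu^E(\eta).$$

Summing over $\eta$ and using (13) gives $\sum_E\|\tilde\nu^E-\pi_E\|\le4n^2\Phi$. Altogether,

$$\sum_E\|\pi_E-\pi(E)\rho_E\|\le(4n^2+4n+1)\Phi.\tag{15}$$

*Step 4: conclusion.* Using partition-convexity, then (15), and then (14), we obtain

$$\begin{aligned}f(\pi)\le\sum_Ef(\pi_E)&\le\sum_E\pi(E)f(\rho_E)+(4n^2+4n+1)L\Phi\\&\le\sum_\theta\pi(\theta)f(r_\theta)+(4n^2+8n+1)L\Phi.\end{aligned}$$

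Since $4n^2+8n+1\le13n^2$, the lemma follows. ∎

## Appendix I: Proof of Lemma 8

Let $L$ be a Lipschitz constant of $f$, and let $\mathcal W=\{-1,1\}^{\Theta\times\Theta\times\Theta}$. For $\rho\in\Delta\Theta$, define $y^\rho\in\mathbb R^{\Theta\times\mathcal W}$ by

$$y^\rho(\theta,w)=f(\rho)+13n^2L\sum_{\eta,\xi\in\Theta}\big[w(\theta,\eta,\xi)-w(\eta,\theta,\xi)\big]\rho(\eta)\rho(\xi).$$

Write each absolute value in $\Phi$ as a maximum over a sign, and collect the coefficient of $\pi(\theta)$. Then (6) becomes

$$f(\pi)=\min_{r\in(\Delta\Theta)^S}\ \max_{w\in\mathcal W}\ \sum_\theta\pi(\theta)\,y^{r_\theta}(\theta,w).\tag{16}$$

The set $Y=\{y^\rho:\rho\in\Delta\Theta\}$ is nonempty, compact and semialgebraic. Apply Lemma 6 to it. Define an elementary game by

$$\mathcal A^1=\mathcal A,\qquad\mathcal B^1=\mathcal B,\qquad|\mathcal A^2|=1,\qquad\mathcal B^2=\mathcal W\times\mathcal T^S.$$

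If player 1 plays $a,b$ and player 2 plays $(w,(\tau_s)_s)$, the cost in state $\theta$ is

$$\psi(b)(\theta,w)+\tau_{\sigma(\theta)}(a,b).$$

Fix a strategy $(\alpha_s,\beta_s)_s$ of player 1, and put $\bar y_s=\bar y(\beta_s)$ and $D_s=D(\alpha_s,\beta_s)$. Player 2 can optimize each test separately, so its best reply yields

$$\max_{w\in\mathcal W}\sum_\theta\pi(\theta)\big[\bar y_{\sigma(\theta)}(\theta,w)+D_{\sigma(\theta)}\big].\tag{17}$$

By part 1 of Lemma 6, for each $s$ there is an $r_s$ such that $\bar y_s+D_s\ge y^{r_s}$ in every coordinate. By (16), the quantity (17) is at least $f(\pi)$.

By part 2, player 1 can arrange that $\bar y_s=y^\pi$ and $D_s=0$ for all $s$. Then (17) equals $f(\pi)$. Hence $v_4=f$. Since $|\mathcal A^2|=1$, we also have $v_2=v_3=f$. ∎

## Appendix J: Proof of Lemma 9

Let $L$ be a Lipschitz constant of $f$, and let the matrices $M_\theta$ define $m$. Consider pairs $(\kappa,\ell)$ with $\kappa_s\in\Delta\Theta_s$ for each $s$ and $\ell\in[-L,L]^S$. We regard each $\kappa_s$ as a measure on $\Theta$. Call the pair *admissible* if

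$$\langle\ell,\lambda\rangle\le f\Big(\sum_s\lambda_s\kappa_s\Big)\qquad\text{for all }\lambda\in\mathbb R_+^S.\tag{18}$$

**Claim.** *Fix $\pi$ and put $\lambda_s^*=\pi(\Theta_s)$. There are an admissible pair $(\kappa,\ell)$ and $q\in\Delta\mathcal J$ such that $\pi=\sum_s\lambda_s^*\kappa_s$, $\langle\ell,\lambda^*\rangle=f(\pi)$, and*

$$G_s(q):=\min_{i\in\mathcal I}\sum_{\theta\in\Theta_s}\kappa_s(\theta)(M_\theta q)_i\ge\ell_s\qquad\text{for all }s.$$

*Proof of the claim.* Let $\kappa_s$ be the conditional distribution of $\pi$ on $\Theta_s$, chosen arbitrarily if $\lambda_s^*=0$. The function $F(\lambda)=f(\sum_s\lambda_s\kappa_s)$ is convex, positively homogeneous and $L$-Lipschitz on $\mathbb R_+^S$. The formula

$$\bar F(x)=\inf_{\lambda\ge0}\big[F(\lambda)+L\|x-\lambda\|\big]$$

extends it to $\mathbb R^S$ with the same properties. Let $\ell$ be a subgradient of $\bar F$ at $\lambda^*$. Then $\ell\in[-L,L]^S$. By homogeneity, (18) holds, with equality at $\lambda^*$.

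Each $G_s$ is continuous and concave. The minimax theorem and (4) give

$$\max_q\min_{\lambda\in\Delta S}\sum_s\lambda_s\big(G_s(q)-\ell_s\big)=\min_{\lambda\in\Delta S}\Big[m\Big(\sum_s\lambda_s\kappa_s\Big)-\langle\ell,\lambda\rangle\Big].$$

The right side is nonnegative by $m\ge f$ and (18). A maximizing $q$ has the required property. This proves the claim.

We now construct the game. Let $\mathcal W=\{-1,1\}^\Theta$. For each admissible pair, define $y^{\kappa,\ell}\in\mathbb R^{\Theta\times\mathcal W}$ by

$$y^{\kappa,\ell}(\theta,w)=\ell_{\sigma(\theta)}+L\big(w(\theta)-\langle w,\kappa_{\sigma(\theta)}\rangle\big).$$

For any prior $\pi$, with $\lambda_s^*=\pi(\Theta_s)$, these vectors satisfy

$$\min_{w\in\mathcal W}\sum_{\theta\in\Theta_s}\pi(\theta)\,y^{\kappa,\ell}(\theta,w)=\lambda_s^*\ell_s-L\|\pi_{\Theta_s}-\lambda_s^*\kappa_s\|.\tag{19}$$

The set $Y$ of all these vectors is compact and semialgebraic, and it is nonempty by the claim. Apply Lemma 6 to it, and set

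$$|\mathcal A^1|=1,\qquad\mathcal B^1=(\mathcal W\times\mathcal T)\sqcup\mathcal I,\qquad\mathcal A^2=\mathcal A,\qquad\mathcal B^2=\mathcal B\times\mathcal J.$$

Suppose that player 2 plays $a$ and then $(b,j)$. In state $\theta$, the cost is $\psi(b)(\theta,w)-\tau(a,b)$ if player 1 plays $(w,\tau)$, and it is $M_\theta(i,j)$ if player 1 plays $i\in\mathcal I$.

Player 1 can guarantee $m(\pi)$ by using only actions in $\mathcal I$. Hence $v_4\le m$.

Now fix a strategy of player 2. Let $\alpha,\beta,q$ be the laws of $a,b,j$, and put $\bar y=\bar y(\beta)$ and $D=D(\alpha,\beta)$. Player 1's best reply yields

$$\sum_s\min\Big\{\min_w\sum_{\theta\in\Theta_s}\pi(\theta)\big(\bar y(\theta,w)-D\big),\ \ \min_i\sum_{\theta\in\Theta_s}\pi(\theta)(M_\theta q)_i\Big\}.\tag{20}$$

By part 1 of Lemma 6, there is an admissible pair with $\bar y-D\le y^{\kappa,\ell}$ in every coordinate. By (19) and (18), the quantity (20) is at most

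$$f\Big(\sum_s\lambda_s^*\kappa_s\Big)-L\Big\|\pi-\sum_s\lambda_s^*\kappa_s\Big\|\le f(\pi).$$

Conversely, take $\kappa,\ell,q$ from the claim. By part 2 of Lemma 6, player 2 can arrange that $\bar y=y^{\kappa,\ell}$ and $D=0$, while drawing $j$ from $q$. For each $s$, the first entry in (20) is then $\lambda_s^*\ell_s$, and the second is $\lambda_s^*G_s(q)\ge\lambda_s^*\ell_s$. Thus (20) equals $f(\pi)$.

Hence $v_1=f$. Since $|\mathcal A^1|=1$, we also have $v_2=v_3=f$. ∎
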